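\documentclass[11pt,oneside,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Strong Exchange Couplings Make the Optimal Rate of Qubit Consensus Nearly Independent of the Topology}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous time quantum consensus, random swaps on the edges of a network drive $N$ qudits to their symmetrized state.
If the swap rates add up to $D$ and there is no Hamiltonian, the best convergence rate is that of classical consensus, which is $12D/(N^3-N)$ on a path.
We study the same problem with a time independent Hamiltonian that preserves the consensus state and whose strength is unrestricted.
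No such Hamiltonian exceeds the complete graph rate $2D/(N-1)$.
For qubits, we prove that Heisenberg couplings on the edges achieve $D/(4N\log_2^2N)$ on every connected graph and $D/(7N)$ on every graph with a spanning path.
If there is a spanning path and $N$ is a power of two, every rate below $2D/N$ is achieved with random swaps on a single edge.
For qudits of dimension $d$, the optimal order $D/N$ is achieved on every connected graph by interactions whose size and range depend only on $d$.
The main step is to show that, for almost all mirror symmetric couplings, a Heisenberg chain of $4m$ qubits comes arbitrarily close to reversing its entire state.
The proof gives no bound on the strength of the couplings needed.
\end{abstract}

\section{Introduction}

A consensus algorithm brings the nodes of a network to a common state through exchanges between neighbours.
Its speed is normally limited by the shape of the network.
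Averaging is diffusive, so long and narrow networks are slow.

In \cite{MST}, quantum consensus was formulated as the symmetrization of the joint state of the nodes.
Continuous time versions were developed in \cite{TMS,Shi}.
For $N$ qudits on a graph $\G=(\mathcal V,\mathcal E)$, with $U_{jk}$ the swap of qudits $j$ and $k$, the state evolves by
\begin{equation}
\label{eq:master}
\frac{d\rho}{dt}=-i[H,\rho]+\sum_{\{j,k\}\in\mathcal E}w_{jk}\,(U_{jk}\rho U_{jk}-\rho),
\qquad w_{jk}\ge0,\quad \sum_{\{j,k\}\in\mathcal E} w_{jk}\le D .
\end{equation}
The aim is fast convergence to $\rho^*=\frac1{N!}\sum_{\pi}U_\pi\rho(0)U_\pi^\dagger$, where $U_\pi$ permutes the qudits.

In \cite{Jaf}, Jafarizadeh starts from \eqref{eq:master}, sets $H=0$, and optimizes the weights.
By the solution of Aldous' conjecture \cite{CLR}, the rate then equals the algebraic connectivity of the weighted graph, whatever the qudit dimension $d$.
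The optimum is therefore classical and depends strongly on the topology.
It is $2D/(N-1)$ on the complete graph and $12D/(N^3-N)$ on the path \cite{Fiedler,Jaf}.
Recent work gives finer spectral and mixing estimates for random swaps \cite{HKS,Alon}, finds a diffusive gap for random exchange gates \cite{LZ}, and optimizes swap rates in the presence of local dissipators \cite{Jiang}.
These results do not say how much the first term of \eqref{eq:master} can help.

It is known that a strong conservative term can accelerate relaxation.
For diffusions, the limiting rate is governed by the eigenfunctions of that term \cite{CKRZ,FHPS}.
For linear drifts, the best rate is the mean of the original eigenvalues \cite{LNP}.
Acceleration of Lindblad dynamics by a Hamiltonian is studied in \cite{LiLu}.
We use these ideas in Section~\ref{sec:consensus}.
The difficulty in a network is that a local Hamiltonian has few parameters, while all of its exponentially many eigenvectors must be controlled.

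We show that the topology can nevertheless be almost entirely overcome.
Throughout, $N\ge2$, and the convergence rate is the asymptotic exponential rate defined in Section~\ref{sec:lindblad}.
An \emph{exchange Hamiltonian} on $\G$ is an operator $\sum_{\{j,k\}\in\mathcal E}J_{jk}U_{jk}$ with real $J_{jk}$, up to an additive constant.
For qubits this is the Heisenberg model.

\begin{theorem}
\label{thm:qubit}
Let $d=2$ and let $\G$ be connected.
Let $r^*$ be the supremum of the convergence rate of \eqref{eq:master} over the weights and over exchange Hamiltonians on $\G$ with couplings of any size and sign. Then
\[
\frac{D}{4N\log_2^2N}<r^*\le\frac{2D}{N-1}.
\]
If $\G$ has a spanning path, then $r^*>D/(7N)$.
If in addition $N$ is a power of two, then $r^*\ge 2D/N$, even if only one edge may have positive weight.
\end{theorem}

On a path this improves the optimum of \cite{Jaf} by a factor of order $N^2$.
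With interactions of bounded range, the logarithms disappear and every $d$ is covered.

\begin{theorem}
\label{thm:qudit}
For each $d\ge2$ there is an integer $k=k(d)$ with the following property.
On every connected graph there are weights and a Hamiltonian, of unrestricted strength, for which \eqref{eq:master} converges to $\rho^*$ at rate at least $D/(175N)$.
Each term of the Hamiltonian is a linear combination of permutations of at most $k$ vertices, at mutual distance at most $3k$.
No Hamiltonian gives convergence to $\rho^*$ at a rate above $2D/(N-1)$.
\end{theorem}

The Hamiltonians are built so that their own evolution approximately permutes the qudits.
A random swap on one edge then acts on many distant pairs.
For qubits, this rests on the following result.

\begin{theorem}
\label{thm:mirror}
Let $d=2$, let $N$ be divisible by four, and let $R$ be the unitary that reverses the order of $N$ qubits.
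For almost all real couplings with $J_j=J_{N-j}$, the chain $H=\sum_{j=1}^{N-1}J_jU_{j,j+1}$ satisfies $\inf_t\|e^{itH}-R\|=0$.
\end{theorem}

Mirror inversion is known for engineered chains that reduce to free fermions \cite{ACDE}, but those Hamiltonians do not preserve the consensus state.
For the uniform Heisenberg chain, approximate transfer of a single excitation was characterized in \cite{BCGS}.
That work and \cite{KLY} use Kronecker's theorem, as we do.
Theorem~\ref{thm:mirror} concerns all excitation numbers at once.
We prove it by showing that the only integer relations among the energy levels of a generic symmetric chain come from traces.

These are existence results.
As in \cite{Jaf}, the budget $D$ constrains only the swap rates.
We obtain neither explicit couplings nor a bound on $\|H\|$, and we claim no gain when $H$ is charged to the same budget.

Section~\ref{sec:prelim} collects background material.
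Section~\ref{sec:consensus} proves the upper bound and treats strong coupling.
Section~\ref{sec:mirror} analyzes mirror symmetric chains, with the shortest chains deferred to the Appendix.
Section~\ref{sec:opt} constructs the weights for each class of topologies.

\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\subsection{Weighted Graphs \& the Spectral Gap}

For nonnegative weights $w$ on pairs of vertices, $\lambda_2(w)$ is the minimum of $\sum_{\{j,k\}}w_{jk}(f_j-f_k)^2$ over real unit vectors $f$ with zero sum.
The theorem of Caputo, Liggett and Richthammer \cite{CLR} says that in every unitary representation of $S_N$, the operator $\sum w_{jk}(1-(j\,k))$ is at least $\lambda_2(w)$ on the orthogonal complement of the invariant vectors.

Let $\mathcal K$ be the space of operators on $(\C^d)^{\otimes N}$ that are orthogonal to all permutation invariant operators.
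Applying the theorem to the action by conjugation gives
\begin{equation}
\label{eq:clr}
q_w(X):=\frac12\sum_{\{j,k\}}w_{jk}\|[U_{jk},X]\|_2^2\ \ge\ \lambda_2(w)\|X\|_2^2,\qquad X\in\mathcal K .
\end{equation}

\subsection{Symmetric Group \& Young Diagrams}
\label{sec:young}

The irreducible representations $S^\mu$ of $S_M$ that occur in $(\C^d)^{\otimes M}$ are those whose diagram $\mu$ has at most $d$ rows.
Only such diagrams are considered below.

The restriction of $S^\mu$ to $S_{M-2}\times S_2$ is multiplicity free.
Its summands are labelled $(\nu,g)$, where $\nu\subset\mu$ has two boxes fewer and $g=\pm1$ is the eigenvalue of the last transposition.
If the two boxes lie in one row, then $g=1$. If they lie in one column, then $g=-1$. Otherwise both signs occur.

The content of a box is its column number minus its row number.
In Young's orthonormal basis of standard tableaux, the transposition $(i,i+1)$ has diagonal entry $1/(c_{i+1}-c_i)$, where $c_i$ is the content of the box holding $i$.
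Its only other possible entry leads to the tableau with $i$ and $i+1$ exchanged \cite{OV}.

\subsection{Kronecker's Theorem}

Let $H$ be diagonal with real entries $E_a$.
Kronecker's theorem says that a diagonal unitary with entries $u_a$ lies in the closure of $\{e^{itH}:t\in\mathbb R\}$ exactly when $\prod u_a^{c_a}=1$ for every integer relation $\sum c_aE_a=0$.

Let $R$ be the reversal of a chain.
We call a Hermitian $H$ \emph{reversing} if $R$ lies in this closure.
Suppose $H$ commutes with $R$, and choose a common eigenbasis. Then $H$ is reversing if and only if
\begin{equation}
\label{eq:kron}
\sum_a c_aE_a=0\ \text{ with }c_a\in\mathbb Z
\quad\Longrightarrow\quad
\sum_{a:\,R_{aa}=-1}c_a\ \text{ is even}.
\end{equation}

\section{Continuous Time Quantum Consensus with a Hamiltonian}
\label{sec:consensus}

\subsection{Lindblad Master Equation}
\label{sec:lindblad}

If \eqref{eq:master} converges to $\rho^*$ from every initial state, then every permutation invariant state is stationary and so commutes with $H$.
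By the double commutant theorem, $H$ is a linear combination of the $U_\pi$.
We assume this from now on.
If $H$ is a sum of two-qudit terms on the edges, averaging each term over collective unitaries shows that $H$ is an exchange Hamiltonian.
So Theorem~\ref{thm:qubit} optimizes over all admissible interactions between neighbours.

The generator of \eqref{eq:master} and its adjoint annihilate the invariant operators. Hence the generator preserves $\mathcal K$.
The \emph{convergence rate} $r(H,w)$ is the minimum of $-\operatorname{Re}z$ over its eigenvalues $z$ on $\mathcal K$.
Since $\rho(0)-\rho^*\in\mathcal K$, this is the worst exponential rate at which $\rho(t)$ approaches $\rho^*$.

\begin{lemma}
\label{lem:upper}
For all $d\ge2$, $H$ and $w$, we have $r(H,w)\le 2D/(N-1)$.
\end{lemma}

\begin{proof}
Let $|\mathbf 0\rangle=|0\cdots0\rangle$, and let $|j\rangle$ be obtained by changing its $j$-th entry to $1$.
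The operators $\sum_jf_j|j\rangle\langle\mathbf 0|$ with $\sum f_j=0$ form an invariant subspace of $\mathcal K$ of dimension $N-1$.
On it, the generator is minus the graph Laplacian plus an anti-Hermitian matrix.
Its trace has real part $-2\sum w_{jk}\ge-2D$.
\end{proof}

\subsection{Strong Coupling}

Let $A$ be a group of permutations.
We say that $H$ \emph{realizes $A$ with error $\eta$} if for each $\pi\in A$ there is a real $t$ with $\|e^{itH}-U_\pi\|\le\eta$.
Define the averaged weights $\bar w_{jk}=|A|^{-1}\sum_{\pi\in A}w_{\pi(j)\pi(k)}$.

\begin{lemma}
\label{lem:average}
Suppose $H$ realizes $A$ with error $\eta$, and $w$ has total at most $D$.
If $w'$ are weights with $q_{w'}\ge c\,q_w$ for some $c>0$, then
\[
\liminf_{\Lambda\to\infty}r(\Lambda H,w')\ \ge\ c\,(\lambda_2(\bar w)-8D\eta).
\]
In particular, this holds with $w'=w$ and $c=1$.
\end{lemma}

\begin{proof}
Let $X_\Lambda\in\mathcal K$ be a unit eigenoperator whose eigenvalue $z_\Lambda$ gives the rate.
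Taking the inner product with $X_\Lambda$ gives $r(\Lambda H,w')=q_{w'}(X_\Lambda)$.
Also $-i[H,X_\Lambda]=(z_\Lambda/\Lambda)X_\Lambda+O(1/\Lambda)$.
Hence every limit point $X$ is a unit eigenoperator of $[H,\cdot\,]$.

Conjugation by $e^{itH}$ multiplies $X$ by a phase, so it does not change $q_w(X)$.
The form $q_w$ has norm at most $2D$, and therefore
$q_w(X)\ge q_w(U_\pi XU_\pi^\dagger)-8D\eta$ for all $\pi\in A$.
The average of $q_w(U_\pi XU_\pi^\dagger)$ over $A$ is $q_{\bar w}(X)$.
By \eqref{eq:clr}, this is at least $\lambda_2(\bar w)$.
\end{proof}

\begin{lemma}
\label{lem:product}
Let $H_1,\dots,H_p$ act on disjoint sets of qudits and realize $A_1,\dots,A_p$ with error $\eta>0$.
Then some real combination $\sum\theta_iH_i$ realizes $A_1\times\cdots\times A_p$ with error $2p\eta$.
\end{lemma}

\begin{proof}
Choose the $\theta_i$ linearly independent over the countable field generated by all eigenvalues of the $H_i$.
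An integer relation among the eigenvalues of $\bigoplus\theta_iH_i$ then splits into one relation for each $i$.
By Kronecker's theorem, any tuple $(e^{it_iH_i})_i$ is a limit of tuples $(e^{it\theta_iH_i})_i$.
\end{proof}

\section{Mirror Symmetric Chains}
\label{sec:mirror}

We construct local reversing Hamiltonians by growing a chain from its centre.
At each step we study how its eigenvalues are permuted when the couplings travel around complex loops.

\subsection{Blocks \& Monodromy}

The chain of \emph{level} $n$ has sites $-n,\dots,-1,1,\dots,n$, and its reversal is $j\mapsto-j$. Put
\[
V_1=U_{-1,1},\qquad V_j=U_{j-1,j}+U_{-(j-1),-j}\quad(j\ge2).
\]
For $j\ge2$, the eigenvalues of $V_j$ belong to $\{-2,0,2\}$.

We use complex vector spaces $\F_n$ of mirror symmetric Hamiltonians.
For qubits, $\F_n$ consists of the operators $\sum_{j\le n}J_jV_j$.
For qudits we fix an integer $n_0$ with $2n_0>d(d+7)2^d$.
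When $n\le n_0+1$, the space $\F_n$ consists of all mirror symmetric linear combinations of permutations.
After that, $\F_{n+1}=\F_n+\C V_{n+1}$.
In both cases $\F_n\subset\F_{n+1}$ and $V_{n+1}\in\F_{n+1}$.

A \emph{block} $(\nu,\epsilon)$ of level $n$ is the eigenspace of the reversal on $S^\nu$ with eigenvalue $\epsilon=\pm1$, where $\nu$ has $2n$ boxes.
Zero eigenspaces are called \emph{absent} and are not counted as blocks.
The \emph{size} of a block is its dimension.
Each $H\in\F_n$ preserves each block, and we call its eigenvalues there the \emph{roots} of the block.

By Section~\ref{sec:young}, a block $C=(\mu,\epsilon)$ of level $n+1$ splits under $\F_n$ into distinct blocks $(\nu,\epsilon g)$ of level $n$.
We call these the \emph{constituents} of $C$.

Let $\Omega_n\subset\F_n$ be the set where the roots within each block are simple.
When nonempty, it is the complement of a complex hypersurface.
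Continuing the roots along loops in $\Omega_n$ defines a finite permutation group $\Gamma_n$.
Let $W_B$ be its representation on the complex functions of zero sum on the roots of a block $B$.

\begin{proposition}
\label{prop:main}
The following property $(P_n)$ holds for $n\ge2$ in the qubit family, and for $n\ge n_0$ in the qudit family.
\begin{enumerate}
\item[(a)] For some $H\in\F_n$, all roots of all blocks of level $n$ are distinct.
\item[(b)] For blocks of size at least two, the representations $W_B$ are irreducible, nontrivial and pairwise nonisomorphic.
\end{enumerate}
\end{proposition}

Part (b) implies that $\Gamma_n$ is doubly transitive on the roots of each block of size at least two.
It also implies that $\Gamma_n$ is transitive on pairs of roots taken from two given distinct blocks, since the two permutation representations share only the trivial summand.

\subsection{Adding a Pair of Sites}

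Assume $(P_n)$.
Every point as in (a) belongs to $\Omega_{n+1}$, because the constituents of a block are distinct.
We take such a point as base point.
The roots of a block $C$ of level $n+1$ are then the disjoint union of the roots of its constituents.
Loops in $\Omega_n$ can be perturbed to consist of points as in (a).
Hence every element of $\Gamma_n$, acting on the constituents, belongs to $\Gamma_{n+1}$.

Recall that a transitive action is \emph{primitive} if it has no invariant equivalence relations other than the two trivial ones.

\begin{lemma}
\label{lem:modules}
Assume $(P_n)$, and let $C,C'$ be blocks of level $n+1$.
\begin{enumerate}
\item[(i)] For a $\Gamma_{n+1}$-invariant equivalence relation on the roots of $C$, every class with at least two elements is a union of constituents.
\item[(ii)] Suppose that $\Gamma_{n+1}$ is primitive on $C$, and that $C$ has size two or has a constituent of size at least two. Then $W_C$ is irreducible and nontrivial.
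\item[(iii)] If $W_C\cong W_{C'}$, then $C$ and $C'$ have the same size and the same constituents of size at least two.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the two transitivity properties of $\Gamma_n$ just noted.
Under $\Gamma_n$, the space $W_C$ is the sum of the $W_B$ over its constituents $B$, each once, and some trivial representations. This gives (iii).

For (ii), the case of size two is clear.
Otherwise take a constituent $B$ of size at least two, and let $W_C=W\oplus W'$ be an invariant orthogonal decomposition.
Since $W_B$ occurs once, we may assume $W_B\subset W'$.
Every function in $W$ is then constant on $B$.
Call two roots equivalent when all functions in $W$ agree on them.
This relation is invariant and has a class with at least two elements.
By primitivity it has only one class, so $W=0$.
Nontriviality follows from transitivity.
\end{proof}

To prove primitivity, we look two levels down.
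Fix $C$ of level $n+1$ and a block $K$ of level $n-1$.
The \emph{cluster} of $K$ is the set of constituents $B$ of $C$ that have $K$ as a constituent.
Each such $B$ contains one copy of $K$.
For a unit vector $\psi_B$ in this copy, the number
\[
\langle\psi_B,V_{n+1}\psi_B\rangle
\]
is the \emph{value} of $B$ in the cluster.
It does not depend on the choice of $\psi_B$, since $V_{n+1}$ commutes with all permutations of the chain of level $n-1$.

We say that $C$ is \emph{linked} if its constituents cannot be divided into two nonempty sides so that, in every cluster, the values on each side add up to an even integer.

\begin{lemma}
\label{lem:linked}
Assume $(P_{n-1})$ and $(P_n)$.
If $C$ is linked, then $\Gamma_{n+1}$ is transitive on $C$.
If also some cluster has exactly one member, then the action is primitive.
\end{lemma}

\begin{proof}
Choose a Hermitian $H_*\in\F_{n-1}$ whose roots at level $n-1$ are distinct, and surround these roots by disjoint discs.
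Let $\mathcal U\subset\F_{n+1}$ be a ball about $H_*$ so small that the roots of $C$ stay in the discs.
Choose the base point in $\mathcal U\cap\F_n$, and call loops in $\mathcal U\cap\Omega_{n+1}$ \emph{local}.
We claim that no nonempty proper union $O$ of constituents is invariant under local loops.

Suppose $O$ is invariant, and fix a root $a$ of $H_*$ on a block $K$.
Let $\sigma(H)$ be the sum of the roots in $O$ that lie in the disc about $a$.
This function is single valued, bounded and holomorphic on $\mathcal U\cap\Omega_{n+1}$, so it extends holomorphically to $\mathcal U$.
We compute its derivative at $H_*$ in the direction $V_{n+1}$ in two ways.

First, $V_{n+1}$ commutes with $H_*$.
For small $s$, the roots of $H_*+sV_{n+1}$ in the disc therefore belong to $\{a-2s,a,a+2s\}$.
By continuity, $\sigma$ is still a sum of the same number of these roots.
So the derivative is an even integer.

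Second, consider a point $H\in\mathcal U\cap\F_n$ whose roots at level $n$ are distinct.
First order perturbation theory gives the derivative there as $\tr(P(H)V_{n+1})$.
Here $P(H)$ is the sum, over the constituents $B\subset O$, of the spectral projections of $H|_B$ for the disc.
As $H\to H_*$, each summand tends to zero if $B$ is outside the cluster of $K$.
Otherwise it tends to the orthogonal projection onto a unit vector in the copy of $K$ inside $B$.
So the derivative at $H_*$ is the sum of the values of the members of the cluster that lie in $O$.

The same argument applies to the complement of $O$.
This contradicts the assumption that $C$ is linked, and proves the claim.

Every orbit of $\Gamma_{n+1}$ is a union of constituents, so the action is transitive.
If a cluster has one member, then some disc contains only one root of $C$, and local loops fix this root.
Consider an invariant equivalence relation whose classes have at least two elements.
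The class of the fixed root is invariant under local loops, and it is a union of constituents by Lemma~\ref{lem:modules}(i).
By the claim, it contains all the roots.
\end{proof}

Once part (b) is known at a level, part (a) needs checking only between blocks of size one.
Indeed, if two blocks share a root identically in $H$, then transitivity shows that they share all their roots.
Their permutation representations are then isomorphic.

\subsection{Proof of Proposition~\ref{prop:main} for Qubits}
\label{sec:qubits}

Write $(S,\epsilon)$ for the block with diagram $(n+S,n-S)$, where $S$ is the total spin.
Each pair of sites $\{-j,j\}$ is a singlet ($g=-1$) or a triplet ($g=1$).
Apart from absent blocks, the constituents of $C=(S,\epsilon)$ are
\[
Z=(S,-\epsilon),\qquad Y_T=(T,\epsilon)\quad\text{for }|S-1|\le T\le S+1 .
\]
This gives the following sizes, listed for $S=0,1,\dots,n$.
\[
\begin{array}{c|l|l}
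n&\epsilon=+&\epsilon=-\\\hline
2&2,\,1,\,1&0,\,2,\,0\\
3&1,\,6,\,2,\,1&4,\,3,\,3,\,0\\
4&10,\,12,\,12,\,3,\,1&4,\,16,\,8,\,4,\,0
\end{array}
\]
By induction, for $n\ge3$ the only absent block with $S\le n$ is $(n,-)$.
For $n\ge4$ the only block of size one is $(n,+)$.

There are two kinds of clusters.
\begin{itemize}
\item For $K=(s,-\epsilon)$ with $|S-1|\le s\le S+1$, one of the two outer pairs is a singlet and the other is a triplet. The cluster is $\{Z,Y_s\}$.
\item For $K=(s,\epsilon)$, the cluster contains the $Y_T$ with $|s-1|\le T\le s+1$, from two triplets. If $s=S$ it also contains $Z$, from two singlets.
\end{itemize}
In terms of spin operators, $U_{jk}=\frac12+2\mathbf s_j\cdot\mathbf s_k$.
The value is therefore $1$ whenever either pair is a singlet, and also when $T=0$.
For two triplets with spins $\mathbf t,\mathbf t'$, it is $1+\langle\mathbf t\cdot\mathbf t'\rangle$.
For $T\ge1$, the projection theorem for vector operators evaluates this as
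\begin{equation}
\label{eq:lande}
1+\frac{\big[T(T+1)+2-s(s+1)\big]\big[S(S+1)-T(T+1)-2\big]}{4T(T+1)} .
\end{equation}
When $s=T-1$, this equals $1-1/T$ if $S=T$, and $-1/T$ if $S=T-1$.

The Appendix proves $(P_2)$ and $(P_3)$.
Now let $n\ge3$, assume $(P_{n-1})$ and $(P_n)$, and let $C=(S,\epsilon)$ have level $n+1$.

\subsubsection*{Every block is linked}

Suppose the constituents are divided into two sides with even sums in every cluster.
Order them with $Z$ first, followed by the $Y_T$ in increasing order of $T$.
We show that each constituent after the first lies on the same side as an earlier one.

If $(T,-\epsilon)$ is present at level $n-1$, its cluster $\{Z,Y_T\}$ has values $1,1$.
So $Y_T$ lies with $Z$.
This covers all $Y_T$ except in two cases, both with $\epsilon=+$.

The first case is $T\in\{n-1,n\}$.
If $T=S-1$, then $S\ge n$, so $Z$ is absent and $Y_T$ is the first constituent.
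Otherwise use $K=(T-1,+)$.
The value of $Y_T$ is $1-1/T$ or $-1/T$, which is not an integer since $T\ge2$.
Hence $Y_T$ lies with another member of this cluster, and all the other members are earlier.

The second case is $n=3$ and $T=0$, so that $C=(1,+)$.
We already know that $Y_1$ lies with $Z$.
In the cluster of $K=(1,+)$, the values of $Y_0$ and $Y_2$ are $1$ and $-1/2$.
No nonempty subset of these has even sum, so both lie with $Z$.

\subsubsection*{Primitivity}

The cluster of $(s,\epsilon)$ has one member in each of the following cases:
$S\ge2$ and $s=S-2$; $S=1$ and $s=0$; $S=0$ and $s=1$.
The required block of level $n-1$ is present unless $n=3$ and $C$ is $(2,-)$ or $(1,-)$.
Outside these two cases, Lemma~\ref{lem:linked} gives primitivity.

In the two remaining cases the action is transitive, and the constituents have sizes $2,3,3$ and $6,4,3,3$ respectively.
Neither list can be divided into several groups of equal sum.
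Primitivity follows from Lemma~\ref{lem:modules}(i).

Every block of level $n+1$ and size at least two has a constituent of size at least two.
So Lemma~\ref{lem:modules}(ii) applies.

\subsubsection*{The representations are distinct}

We use Lemma~\ref{lem:modules}(iii).
At level four, the only pairs of equal size are $(3,-),(0,-)$ and $(2,+),(1,+)$.
In each pair, only the first block has the constituent $(2,-)$.

For $n\ge4$ there is just one block of size one at level $n$, so it suffices to show that the constituents determine $C$.
If $S\ge1$, the unique constituent of least spin is $(S-1,\epsilon)$.
If $S=0$, it is $(0,-\epsilon)$.
The cases $S=0$ and $S=1$ are distinguished by having two and four constituents respectively.
This proves $(P_{n+1})$. \qed

\subsection{Proof of Proposition~\ref{prop:main} for Qudits}

At levels $n_0$ and $n_0+1$, the matrices on the different blocks can be chosen freely.
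The monodromy group is then the product of the full symmetric groups on the blocks, and $(P_n)$ holds.

Let $n\ge n_0+1$, assume $(P_{n-1})$ and $(P_n)$, and let $C=(\mu,\epsilon)$ have level $n+1$.
Call row $i$ of $\mu$ \emph{long} if
\[
\mu_i-\mu_{i+1}\ge\mu_1-\mu_i+i+8 .
\]
If no row is long, then $\mu_1-\mu_{i+1}\le2(\mu_1-\mu_i)+d+7$ for every $i\le d$.
This gives $\mu_1\le(d+7)2^d$.
By the choice of $n_0$, every diagram at level $n_0$ or higher has a long row.
Fix a long row $i$ of $\mu$.

At these levels, every representation other than the trivial one is faithful, so the reversal is not a scalar on it.
Hence the only absent block is the one-row diagram with sign $-$.

The \emph{type} of a constituent $(\nu,\epsilon g)$ is the number of boxes of $\mu/\nu$ outside row $i$.
There is exactly one constituent of type $0$.
Unless $\mu$ has one row, there is also one of type $1$.
The same holds at every level from $n_0$ on, so only the one-row block has size one.

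\subsubsection*{Linking and primitivity}

Let $B=(\nu,\epsilon g)$ have type $1$ or $2$.
Remove two boxes from row $i$ of $\nu$ to obtain $\kappa$, and take $K=(\kappa,\epsilon g)$.
The cluster of $K$ contains $B$, and all its other members have smaller type.
To show that $C$ is linked, it is enough to show that the value of $B$ is not an even integer.

Let $x,y$ be the contents of the two boxes of $\mu/\nu$, measured relative to the last box in row $i$ of $\nu$.
Order the four outer sites as $-n,n,n+1,-(n+1)$.
In the vector $\psi_B$, sites $-n$ and $n$ occupy the last two boxes in row $i$ of $\nu$.
Site $n+1$ occupies the box of relative content $x$ with squared amplitude $\frac12(1+\frac g{y-x})$, and the other box with the remaining weight.
The two swaps in $V_{n+1}$ have equal expectations, so the value is
\[
\Big(1+\frac g{y-x}\Big)\frac1x+\Big(1-\frac g{y-x}\Big)\frac1y=\frac{x+y+g}{xy}.
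\]

Put $b=\mu_1-\mu_i+i$.
A box of $\mu/\nu$ above row $i$ has relative content between $2$ and $b$.
A box below row $i$ has relative content at most $-b-8$.

For type $1$, take $x=1$. The value is $1+(1+g)/y$.
It could be even only for $g=1$ and $y=2$.
But $y=2$ puts the two boxes in one column, which forces $g=-1$.

For type $2$, we have $|x|,|y|\ge2$ and $|x+y|\ge4$.
The value is therefore nonzero and has modulus less than $2$.
Thus $C$ is linked.

Removing four boxes from row $i$ of $\mu$, and keeping the sign $\epsilon$, gives a block whose cluster has one member.
Lemmas~\ref{lem:linked} and~\ref{lem:modules}(ii) show that $W_C$ is irreducible and nontrivial whenever $C$ has size at least two.

\subsubsection*{The representations are distinct}

As before, it suffices to show that the constituents determine $C$.
Put $M=2n+2$, and suppose that blocks with different diagrams $\mu,\mu'$ have the same constituents.

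Choose a corner of $\mu$ outside $\mu'$, and consider the rectangle from the top left box to that corner.
It has at least $M-2$ boxes.
Otherwise it would extend to the diagram of a constituent, and that diagram would not lie in $\mu'$.
There is a similar rectangle in $\mu'$.

Neither rectangle contains the other, so one of them is taller.
Its last row has at least $(M-2)/d>4$ boxes, and at most two of these belong to the other diagram.
Hence $\mu\cap\mu'$ has fewer than $M-2$ boxes, which is a contradiction.
So the constituents determine $\mu$, and the constituent of type $0$ then determines $\epsilon$. \qed

\subsection{Reversing Hamiltonians}

\begin{proposition}
\label{prop:reverse}
Assume $(P_n)$.
For almost every Hermitian $H\in\F_n$, each integer relation among its roots has coefficients that are constant on every block.
If $n$ is even, every such $H$ is reversing.
\end{proposition}

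\begin{proof}
The roots are locally holomorphic on $\Omega_n$, and there are only countably many integer relations.
So for almost every Hermitian $H$, any relation that holds at $H$ holds identically near $H$.

The complex relations that hold identically form a $\Gamma_n$-invariant subspace of the functions on all roots.
Suppose that one of them is not constant on a block $B$.
By $(P_n)$, the irreducible representation $W_B$ occurs exactly once among these functions, so the subspace contains $W_B$.
Two roots of $B$ are then identically equal, which is impossible.

If $n$ is even, the reversal is an even permutation.
Its determinant in every representation of $S_{2n}$ is therefore $1$.
So every block of sign $-$ has even size.
The full Hilbert space is a sum of copies of the blocks, and \eqref{eq:kron} follows.
\end{proof}

Theorem~\ref{thm:mirror} is the qubit case of Propositions~\ref{prop:main} and~\ref{prop:reverse}.

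A single reversal is not enough for consensus, so we combine reversals at all dyadic scales.
Call a Hamiltonian on a chain \emph{local} in the following sense.
For the qubit construction, it is an exchange Hamiltonian on the path, and we put $k=2$.
For the qudit construction, it is a sum of Hermitian linear combinations of permutations of at most $k=2n_0+2$ consecutive sites.

\begin{lemma}
\label{lem:dyadic}
Label a chain of $2^m$ sites by $0,\dots,2^m-1$.
Let $A_m$ be the transitive group of maps $x\mapsto x\oplus c$, where $\oplus$ is binary addition without carries and $0\le c<2^m$.
For every $\eta>0$, some local Hamiltonian realizes $A_m$ with error $\eta$.
\end{lemma}

\begin{proof}
We use induction on $m$. The case $m=0$ is trivial.
Let $R$ be the reversal, which is $x\mapsto x\oplus(2^m-1)$.
There is a local reversing Hamiltonian $H_1$.
For $2^m\le k$ take $H_1=I-R$, and otherwise use Proposition~\ref{prop:reverse}.

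Let $H'$ realize $A_{m-1}$ on the first half with error $\eta/4$, and put $H_0=H'+RH'R$.
Then $H_0$ realizes the subgroup $c<2^{m-1}$ with error $\eta/2$.
Only finitely many times are involved.
So for all small $\delta$, the Hamiltonian $H_0+\delta H_1$ realizes this subgroup with error $3\eta/4$.

We claim that $H_1+xH_0$ is reversing for all but countably many real $x$.
On each eigenspace of $R$, its eigenvalues can be labelled by real analytic functions $E_a(x)$ on $\mathbb R$ \cite{Kato}.
Take integers $c_a$ whose sum over the negative eigenspace of $R$ is odd.
By \eqref{eq:kron}, the function $\sum c_aE_a(x)$ is nonzero at $x=0$, so it has only countably many zeros.
There are countably many choices of the $c_a$, and the claim follows.

We may therefore choose a small $\delta>0$ for which $H_0+\delta H_1$ is also reversing.
Every element of $A_m$ belongs to the subgroup or to its coset by $R$.
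This completes the induction.
\end{proof}

\section{Optimization of the Convergence Rate}
\label{sec:opt}

\subsection{Partitions into Chains}

Partition the vertices into chains, called \emph{pieces}, each with a number of vertices that is a power of two.
By Lemmas~\ref{lem:dyadic} and~\ref{lem:product}, a sum of local Hamiltonians on the pieces realizes the product of their transitive groups with arbitrarily small error.
Averaging over this group spreads a weight between two pieces uniformly over all pairs that join them.

Suppose that there are at least two pieces and that they are arranged in a tree with root $Q_0$.
For each other piece $Q$, fix one pair of vertices joining $Q$ to its parent.
Let $\ell(Q)$ be the depth of $Q$, and let $s_Q$ be the number of vertices in $Q$ and its descendants.

\begin{lemma}
\label{lem:tree}
Let $a_1,a_2,\dots$ be positive numbers, one for each positive depth, with $\sum1/a_\ell\le1$.
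There are weights $w$ of total $D$ on the chosen pairs such that
\[
\lambda_2(\bar w)\ge\frac D\Sigma,\qquad \Sigma=|Q_0|+\sum_{Q\ne Q_0}a_{\ell(Q)}\,s_Q .
\]
\end{lemma}

\begin{proof}
Let $f$ have zero sum, and let $m$ be its mean on $Q_0$.
Let $e_Q$ be the mean of $(f_x-f_y)^2$ over $x$ in $Q$ and $y$ in its parent.
For a vertex $x=x_\ell$ at depth $\ell\ge1$, choose $x_{\ell-1},\dots,x_0$ independently and uniformly in the successive ancestor pieces.
By the Cauchy--Schwarz inequality,
\[
(f_x-m)^2\le\sum_{i=1}^{\ell}a_i\,\mathbb E\,(f_{x_i}-f_{x_{i-1}})^2 .
\]
Also $\sum_{x\in Q_0}(f_x-m)^2\le|Q_0|\,e_{Q_1}$ for any child $Q_1$ of $Q_0$.
Summing over the vertices gives
\[
\sum_xf_x^2\le\sum_x(f_x-m)^2\le|Q_0|\,e_{Q_1}+\sum_{Q\ne Q_0}a_{\ell(Q)}s_Q\,e_Q .
\]
Give the pair chosen for $Q$ a weight $w_Q$ equal to $D/\Sigma$ times the coefficient of $e_Q$.
The Laplacian form of $\bar w$ is $\sum_Qw_Qe_Q$, and the result follows.
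\end{proof}

Suppose that the pieces are paths in $\G$ and the chosen pairs are edges.
For qubits, Lemmas~\ref{lem:average} and~\ref{lem:tree} then give $r^*\ge D/\Sigma$.

\subsection{Graphs with a Spanning Path}
\label{sec:path}

This class includes the path, cycle and lollipop topologies of \cite{Jaf}.

If $N$ is a power of two, take the two halves of the spanning path as pieces, and put all the weight on the edge between them.
The averaged graph is complete bipartite, with weight $4D/N^2$ on each edge.
Hence $\lambda_2(\bar w)\ge2D/N$, and $r^*\ge 2D/N$.

Otherwise, cut the path according to the binary expansion of $N$, with the largest piece first.
Each piece is the parent of the next.
Each contains more than half of the remaining vertices, so $s_Q<2^{-\ell}N$ at depth $\ell\ge1$.
Taking $a_\ell=(1+\sqrt2)\,2^{\ell/2}$ gives
\[
\Sigma<N+(1+\sqrt2)^2N<7N .
\]

\subsection{Arbitrary Connected Graphs}

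Choose a rooted spanning tree of $\G$.
For a vertex $v$, let $s(v)$ be the size of its subtree, and let $h(v)$ be the largest number of vertices on a downward path starting at $v$.
Put $\omega(v)=s(v)h(v)$.
The sum of $\omega$ over the children of $v$ is at most $\omega(v)$.

Let $o$ be the root.
The vertices with $\omega(v)>\omega(o)/2$ form a downward path from $o$ to a vertex $z$, at distance $p$ say.
Since $s(z)\le s(o)$, we have
\[
p+h(z)\le h(o)<2h(z).
\]
So this path extends downwards to one with at least $2p+1$ vertices.
There is a power of two between $p+1$ and $2p+1$.
Take the initial segment with that many vertices as the root piece.
It contains $z$, so the root of each remaining subtree has $\omega\le\omega(o)/2$.
Repeat the construction in each of these subtrees.

Since $1\le\omega\le N^2$, the resulting tree of pieces has depth at most $L=\lfloor2\log_2N\rfloor$.
If there is only one piece, Section~\ref{sec:path} applies.
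Otherwise take $a_\ell=L$ in Lemma~\ref{lem:tree}.
Each vertex outside $Q_0$ is counted in at most $L$ of the numbers $s_Q$, so
\[
\Sigma\le|Q_0|+L^2(N-|Q_0|)<4N\log_2^2N .
\]
Together with Lemma~\ref{lem:upper} and Section~\ref{sec:path}, this proves Theorem~\ref{thm:qubit}. \qed

\subsection{Qudits with Interactions of Bounded Range}

The vertices of any connected graph can be ordered so that consecutive vertices are at distance at most three \cite{Karaganis}.
Apply the construction of Section~\ref{sec:path} to this ordering, using the qudit Hamiltonians of Lemma~\ref{lem:dyadic}.
Each term acts on at most $k$ vertices, at mutual distance at most $3k$.
We obtain weights $w$ of total $D$, on pairs at distance at most three, with $\lambda_2(\bar w)>D/(7N)$.

The swap of such a pair $\{x,y\}$ is a product of at most five edge swaps $U_1,\dots,U_p$.
Therefore
\[
\|[U_{xy},X]\|_2^2\le5\sum_{i=1}^p\|[U_i,X]\|_2^2 .
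\]
Assign weight $w_{xy}/5$ to each factor, adding the weights when an edge is used more than once.
This gives weights $w'$ on the edges of $\G$, of total at most $D$, with $q_{w'}\ge q_w/25$.
Lemma~\ref{lem:average}, with $\eta$ small and $\Lambda$ large, gives a rate of at least $D/(175N)$.
With Lemma~\ref{lem:upper}, this proves Theorem~\ref{thm:qudit}. \qed

\section{Conclusions}

The dependence of the optimal quantum consensus rate on the topology comes largely from setting the Hamiltonian to zero.
With sufficiently strong exchange couplings on its edges, every connected qubit network comes within a factor $O(\log^2N)$ of the complete graph.
A spanning path reduces this factor to a constant.
For each fixed $d$, strong interactions of bounded range give a constant factor on all connected graphs.

We have not determined how strong the couplings must be.
It also remains open whether exchange couplings alone suffice for $d\ge3$, and whether the logarithms in Theorem~\ref{thm:qubit} can be removed.

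\begin{appendices}

\section{Chains of Four and Six Qubits}

We prove $(P_2)$ and $(P_3)$ for the qubit family.
Write $\mathsf s$ and $\mathsf t$ for singlet and triplet pairs, listed from the centre outwards.
On two consecutive pairs, the operator $V_j$ that couples them acts as
\begin{equation}
\label{eq:small}
\begin{pmatrix}1&1\\1&1\end{pmatrix}\ \text{on }(\mathsf{st},\mathsf{ts}),
\qquad
\begin{pmatrix}1&\sqrt3\\\sqrt3&-1\end{pmatrix}\ \text{on }(\mathsf{ss},\ \mathsf{tt}\text{ of spin }0).
\end{equation}
On $\mathsf{tt}$ of spin $1$ it is $0$, and on $\mathsf{tt}$ of spin $2$ it is $2$.

\subsection*{Four qubits}

The roots at level two are
\[
\begin{array}{ll}
(2,+):\ J_1+2J_2,\qquad&(1,-):\ J_2\pm\sqrt{J_1^2+J_2^2},\\[3pt]
(1,+):\ J_1,&(0,+):\ \pm\sqrt{(J_1-J_2)^2+3J_2^2}.
\end{array}
\]
The two square roots branch along different lines. This proves $(P_2)$.

\subsection*{Six qubits: primitivity}

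Put $J_2=1$ and $J_3=x$, and let $J_1\to\infty$.
The roots split into \emph{singlet roots} near $-J_1$ and \emph{triplet roots} near $J_1$, according to the state of the central pair.

After $-J_1$ is subtracted, the singlet roots tend to $1+xv$, where $v$ is an eigenvalue of $V_3$.
By \eqref{eq:small}, the numbers $v$ within a block are distinct.
They are $0,2$ for $(1,+)$ and $\pm2$ for $(0,-)$, and the other blocks have at most one singlet root.

Each constituent contains exactly one triplet root.
After $J_1$ is subtracted, the triplet roots tend to the eigenvalues of $\Delta+xV_3$.
Here $\Delta$ is diagonal, with entries $-1,0,1,2$ on the constituents $(0,+),(1,+),(1,-),(2,+)$ respectively.

Any loop in $x$ along which the limiting eigenvalues of each kind stay distinct gives the same permutation of the roots for all large $J_1$.
These loops generate a subgroup $\Gamma'\subset\Gamma_3$ that fixes every singlet root.
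We claim that $\Gamma'$ is transitive on the triplet roots of each block.

The sum of an invariant set of eigenvalues of $\Delta+xV_3$ is an entire function of linear growth, so it is affine.
Its slope at infinity is an even integer.
Its slope at zero is the sum of the corresponding diagonal entries of $V_3$.
These entries are the values computed in Section~\ref{sec:qubits}.
They are $1,1$ for the three blocks of sign $-$, and $3/2,1/2$ for $(2,+)$.
This proves the claim for those blocks.

For $C=(1,+)$, the diagonal entries on $Z,Y_0,Y_1,Y_2$ are $1,1,1/2,-1/2$.
The only possible division is therefore $\{Z,Y_0\}$ against $\{Y_1,Y_2\}$.
Let $v_{ij}$ denote the entries of $V_3$ in this basis.
By \eqref{eq:small}, $V_3$ takes the vector of $Z$ to itself plus $\sqrt3$ times the vector in which the outer two triplets have total spin zero.
In the latter vector the middle triplet is maximally mixed and independent of the central one.
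These two triplets thus have total spin $T$ with probability $(2T+1)/9$, so $|v_{TZ}|^2=(2T+1)/3$.
By second order perturbation theory, the coefficient of $x^2$ in the sum for $\{Y_1,Y_2\}$ is
\[
|v_{10}|^2+\tfrac13|v_{20}|^2-|v_{1Z}|^2+|v_{2Z}|^2\ \ge\ \tfrac23 .
\]
This sum is not affine, and the claim follows.

Together with $\Gamma_2$, the claim shows that $\Gamma_3$ is transitive on every block.
For sizes two and three this implies primitivity.
The blocks of sizes four and six contain a singlet root.
Consider an invariant equivalence relation on such a block, with classes of at least two elements.
The class of a singlet root is $\Gamma'$-invariant, and it is a union of constituents by Lemma~\ref{lem:modules}(i).
It therefore contains one triplet root, hence all triplet roots, and hence all constituents.
So these blocks are primitive too.
Lemma~\ref{lem:modules}(ii) now applies to every block of size at least two.

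\subsection*{Six qubits: the representations are distinct}

Among blocks of size at least two, only $(2,-)$ and $(1,-)$ have equal size.
In the basis $(\mathsf{stt},\mathsf{tst},\mathsf{tts})$, the operator $H-(J_2+J_3)I$ is
\[
\begin{pmatrix}-J_1\pm J_3&J_2&0\\J_2&J_1&J_3\\0&J_3&J_1\pm J_2\end{pmatrix},
\]
with the upper signs for $(2,-)$ and the lower signs for $(1,-)$.
At $J=(1,0,1)$ the eigenvalues are $0,0,2$ in the first case and $-2,0,2$ in the second.

In the first case, put $J=(1+\beta,\alpha,1)$.
The squared difference of the two eigenvalues near zero is holomorphic, with leading term $(2\beta+\alpha/2)^2+2\alpha^2$.
This is not a square.
Hence some small loop exchanges two roots of $(2,-)$ while fixing all roots of $(1,-)$, so the two representations are nonisomorphic.

Finally, the blocks $(3,+)$ and $(0,+)$ of size one have different roots, as is seen at $J_3=0$.
This proves $(P_3)$.

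\end{appendices}

\end{document}
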